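# Explained Variation in Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, an $R^2$ near one guarantees small residuals, because the explained variation cannot exceed the variance of the response. The Fréchet $R$-squared recently proposed for metric space-valued responses has no such variance decomposition behind it. We ask whether it still certifies a good fit when the number of predictors is unrestricted. It does if the regression function is unique and continuous on a convex predictor domain. The explained variation is then bounded by a fourth-moment measure of spread times the topological dimension of the response space, whatever the metric and however many predictors are used. The proof combines the Borsuk–Ulam theorem with a leave-one-out argument, and the dependence on the dimension is optimal up to a logarithmic factor. Uniqueness on the support of the predictors is not enough. In a correctly specified model for random rotations, predictors with exactly zero partial effect drive the Fréchet $R$-squared to one, even when the response is mostly noise.

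## 1 Introduction

Regression models for random objects relate a response $Y$ in a metric space $(\Omega,d)$ to a predictor $X\in\mathbb R^p$. Global Fréchet regression (Petersen and Müller, 2019) is the counterpart of the linear model in this setting. Its regression function $m_\oplus(x)$ minimizes an average of squared distances, with weights that are affine in $x$ and may be negative.

Two coefficients of determination are available for this model. Petersen and Müller (2019) use $1-L/V$, where $L$ is the prediction loss and $V$ the Fréchet variance. Song, Dubey, Müller and Petersen (2026) base their significance tests on $R^2_\oplus=D/(D+L)$, where $D$ is the improvement in the weighted objective, and they also propose $R^2_\oplus$ as a measure of fit. The two coefficients agree in Euclidean space, where $D+L=V$. Elsewhere the weighted objective can be negative and $D$ can exceed $V$. A value of $R^2_\oplus$ near one might then reflect a large $D$ and say nothing about $L$. Our aim is to determine when this can happen.

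Recent work on explained variation concerns losses computed with nonnegative weights. He, Chen and Chen (2026) bound $1-L/V$ by a model-free Fréchet correlation coefficient, and Park and Gaynanova (2026) use componentwise versions of it for multivariate distributions. Cai, Guo and Hu (2026) test the adequacy of the global model. Apart from the Euclidean identity in Song et al. (2026), we know of no published comparison of $D$ with $V$ and $L$. The Cauchy–Schwarz inequality gives $D\le(p+1)V$, which weakens as predictors are added.

We show that the number of predictors can be replaced by the topological dimension of $\Omega$, at the price of fourth moments. No curvature, smoothness or entropy condition is involved. The essential hypothesis is that the minimizer is unique and continuous on a *convex* predictor domain. This follows from assumptions that Song et al. (2026) impose for their asymptotic theory, and it also concerns predictor values that never occur. We further show that the bound is sharp up to a logarithm, and that it fails on the three-dimensional rotation group if those unobserved values are disregarded.

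Several ideas are borrowed. Saddle points are obtained from unique minimizers in Ricceri (2008). The leave-one-out count of essential constraints comes from randomized optimization (Gärtner and Welzl, 2001; Calafiore and Campi, 2005). In convex programs the number of such constraints is limited by Helly's theorem, and we use the Borsuk–Ulam theorem in its place. Chornomaz, Moran and Waknine (2024) apply that theorem to a different dimension question in learning theory. The divergence in our rotation example reflects the fact, due to Ma and Stepanov (2024), that the multidimensional scaling operator of $\mathbb{RP}^3$ is not trace class.

Section 2 fixes notation. Section 3.1 treats the global $R$-squared and Section 3.2 treats partial effects. Section 4 gives exact calculations for rotational and circular responses. The proofs are in the Supplement.

## 2 Preliminaries

Let $(\Omega,d)$ be a separable metric space. Let $X$ be bounded, with mean $\mu$ and invertible covariance matrix $\Sigma$. Assume that $Y$ has a Fréchet mean $\omega_\oplus$ and that $V=Ed^2(Y,\omega_\oplus)\in(0,\infty)$. The global Fréchet regression function is
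$$
m_\oplus(x)=\operatorname*{argmin}_{\omega\in\Omega}M(\omega,x),\qquad M(\omega,x)=E\{s(X,x)d^2(\omega,Y)\},
$$
where $s(z,x)=1+(z-\mu)^\top\Sigma^{-1}(x-\mu)$. The function $M$ is jointly continuous and is affine in $x$. Moreover, $M(\omega,X)$ is the $L^2$ projection of $d^2(\omega,Y)$ onto the affine functions of $X$. Following Song et al. (2026), put
$$
D=V-EM(m_\oplus(X),X),\qquad L=Ed^2(Y,m_\oplus(X)),\qquad R^2_\oplus=\frac{D}{D+L}.
$$
Here we have used $EM(\omega_\oplus,X)=V$.

Write $|\omega|=d(\omega,\omega_\oplus)$. The triangle inequality gives
$$
\bigl|d^2(\omega,Y)-|Y|^2-|\omega|^2\bigr|\le2|\omega||Y|. \tag{1}
$$
Since $Es(X,x)=1$ and $Es(X,x)^2=s(x,x)$, it follows that
$$
M(\omega,x)-M(\omega_\oplus,x)\ge|\omega|^2-2|\omega|\{s(x,x)V\}^{1/2}. \tag{2}
$$
Hence $m_\oplus$ is bounded on bounded sets, and $D\le V\,Es(X,X)=(p+1)V$.

For an integer $k\ge1$, we say that a metric space has *dimension at most $k$* if each point has a neighborhood admitting a continuous injection into $\mathbb R^k$. This property depends only on the topology and passes to subsets. By the Menger–Nöbeling theorem, a separable metric space of covering dimension $n$ embeds in $\mathbb R^{2n+1}$ (Hurewicz and Wallman, 1941), so one may take $k=2n+1$.

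**Example 1** (Manifolds). *For a manifold, possibly with boundary, $k$ is the usual dimension. Compositions with $q$ parts have $k=q-1$, and the rotation group $SO(3)$ has $k=3$.*

**Example 2** (Covariance matrices). *For $q\times q$ covariance matrices one may take $k=q(q+1)/2$ under any metric inducing the usual topology, such as the Bures–Wasserstein metric.*

**Example 3** (Phylogenetic trees). *The space of Billera, Holmes and Vogtmann (2001) for trees with at most $n$ interior edges has covering dimension $n$.*

If $\Omega$ is a subset of a Hilbert space, there is nothing to prove. In that case $M(\omega,x)$ equals $\|\omega-z(x)\|^2$ plus a function of $x$, where $z$ is the least squares fit. Therefore $D\le E\|z(X)-\omega_\oplus\|^2\le V$.

## 3 Goodness of Fit

### 3.1 The global $R$-squared

We use one assumption.

**(U)** There is a convex set $\mathcal D\subset\mathbb R^p$, containing $X$ almost surely, on which $m_\oplus$ exists, is unique and is continuous.

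**Remark 1.** Assumptions (G1) and (G3) of Song et al. (2026), which give existence and separation of the minimizer on a compact convex domain, imply (U). Indeed, $M(\omega,\cdot)$ is Lipschitz uniformly over bounded sets of $\omega$. By (2), $M(m_\oplus(x'),x)\to M(m_\oplus(x),x)$ as $x'\to x$, and separation then gives continuity. If closed balls in $\Omega$ are compact, the same argument shows that uniqueness alone implies continuity.

Under (U), constrained Fréchet problems behave like convex programs in $k$ variables, although $\Omega$ need not carry any convex structure.

**Lemma 1.** *Assume (U), and let $m_\oplus(\mathcal D)$ have dimension at most $k$. Let $x_0,\dots,x_n\in\mathcal D$ and $t_1,\dots,t_n\in\mathbb R$. Suppose that some finitely supported probability measure $\nu$ on $\Omega$ satisfies*
$$
\int M(\omega,x_i)\,d\nu(\omega)<t_i,\qquad i=1,\dots,n. \tag{3}
$$
*Then the problem*
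$$
\text{minimize } M(\omega,x_0)\quad\text{subject to } M(\omega,x_i)\le t_i,\quad i=1,\dots,n,
$$
*has a unique solution $\omega^*$, and $M(\omega^*,x_0)\le\int M(\omega,x_0)\,d\nu(\omega)$. There is a set of at most $k$ constraints such that deleting any of the others leaves the solution unchanged. The solution is continuous in $(x_i,t_i)_{i\ge1}$ on the relatively open set where (3) holds for some $\nu$.*

Applying Lemma 1 to randomly sampled predictor values gives the main result. Put
$$
\rho=\{Ed^4(m_\oplus(X),\omega_\oplus)\}^{1/4}.
$$

**Theorem 1.** *Assume (U), and let $\Omega$, or merely $m_\oplus(\mathcal D)$, have dimension at most $k$. Then, for any number of predictors,*
$$
D\le104\,k\,(\rho+2V^{1/2})^2 .
$$

To compare the two coefficients of determination, suppose that $Y$ has a finite fourth moment, and define the kurtosis ratio
$$
\kappa=\frac{\{Ed^4(Y,\omega_\oplus)\}^{1/2}+\{Ed^4(Y,m_\oplus(X))\}^{1/2}}{V+L}\ \ge 1 .
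$$

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
\frac{L}{V+L}\le1041\,k\kappa\,(1-R^2_\oplus). \tag{4}
$$
*If $\Omega$ has diameter $\Delta<\infty$, then also $L\le937\,k\Delta^2(1-R^2_\oplus)$.*

Thus, on a bounded space of finite dimension, $R^2_\oplus\to1$ forces $L\to0$ along every sequence of models satisfying (U). The next result shows that the factor $k$ is nearly optimal. In particular, it cannot be replaced by $k^\gamma$ for any $\gamma<1$.

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ with the following property. For every $k\ge k_0$ and $\theta\in(0,1)$, there are a compact metric space of dimension at most $k$ and a pair $(X,Y)$ satisfying (U) such that*
$$
\Delta=6,\qquad V,L\in[9,22],\qquad \kappa\le3,\qquad 1-\frac LV\le\theta,\qquad D\ge\frac{c\,\theta k}{\log k}.
$$
*In particular, $1-R^2_\oplus\le22\log k/(c\theta k)$.*

In high dimension, therefore, $R^2_\oplus$ can be close to one under (U) while the regression removes an arbitrarily small fraction of the Fréchet variance.

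### 3.2 Predictors without partial effect

Write $X=(X_1^\top,X_2^\top)^\top$, and let $m^{(0)}_\oplus$ be the regression function based on $X_1$. The partial null hypothesis of Song et al. (2026) is
$$
H_0^P:\quad m_\oplus(X)=m^{(0)}_\oplus(X_1)\quad\text{almost surely}.
$$
Under $H_0^P$ their partial Fréchet $R$-squared is zero, and the two models make the same predictions. One would expect the two models to have the same global $R$-squared as well. This is true when the predictors fill an open set.

**Proposition 1.** *Suppose that the law of $X$ is equivalent to Lebesgue measure on a connected open set. Under $H_0^P$, the full and reduced models have the same $D$, and hence the same $R^2_\oplus$.*

Designs with indicators, polynomial terms or interactions do not fill an open set. For such designs the conclusion can fail completely.

Let $\Omega=SO(3)$, with $d(\omega,\omega')\in[0,\pi]$ the rotation angle of $\omega^{-1}\omega'$. Let $Z$ be a uniform random rotation and $B$ an independent Bernoulli$(1/2)$ group indicator. Fix $\theta\in(0,1)$. If $B=0$, let $Y$ be the identity. If $B=1$, let $Y$ equal $Z$ with probability $\theta$, and an independent uniform rotation otherwise.

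Let $T_\ell$ be the real orthogonal irreducible representation of $SO(3)$ of dimension $2\ell+1$. Its entries are polynomials in the entries of the rotation, and $T_1(Z)=Z$. Consider the nested predictors
$$
X^{(j)}=\bigl(B,\ BT_1(Z),\ BT_3(Z),\dots,BT_{2j-1}(Z)\bigr),\qquad j\ge1.
$$

**Theorem 3.** *For every $j$, the Fréchet mean is unique. On the support of $X^{(j)}$, the regression function is unique and equals the conditional Fréchet mean. The hypothesis $H_0^P$ holds between any two of these models, and $1-L/V=\theta$ in all of them. Nevertheless,*
$$
R^2_\oplus=\frac{\theta S_j}{\theta S_j+(1-\theta)(2+\pi^2/3)},\qquad S_j=\sum_{\ell<2j,\ \ell\text{ odd}}2(2\ell+1)\Bigl\{\frac1{\ell^2}+\frac1{(\ell+1)^2}\Bigr\}. \tag{5}
$$
*Since $S_j\sim4\log j$, the Fréchet $R$-squared increases to one.*

Here $k=3$, and $V$, $L$, $\rho$ and $\kappa$ do not depend on $j$. So Theorem 1 is false, with any constant, if uniqueness and continuity are required only on the support of the predictors and at their mean.

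## 4 Illustrations

### 4.1 Rotation responses

Table 1 evaluates (5) for $\theta=1/2$. The four models have identical fitted values, and each removes exactly half of the Fréchet variance.

**Table 1.** Population coefficients for the models of Theorem 3.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Number of predictors | 10 | 59 | 180 | 405 |
| $1-L/V$ | 0.5 | 0.5 | 0.5 | 0.5 |
| Partial $R$-squared given model $j-1$ | – | 0 | 0 | 0 |
| $R^2_\oplus$ | 0.586 | 0.652 | 0.683 | 0.703 |

### 4.2 Circular responses

Corollary 1 has no converse, even for $k=p=1$. Let $\Omega$ be the unit circle with the chordal metric. Let $X$ be symmetric, with $|X|=t$ with probability $t^{-3/2}$ and $|X|=1$ otherwise. Put $\epsilon=E|X|/EX^2$, let $\alpha=\arctan(\epsilon^{4/3})$, and take $Y=(\operatorname{sign}(X)\cos\alpha,\ \sin\alpha)$.

Then $M(\omega,x)=2-2\omega^\top z(x)$, where $z(x)=(\epsilon x\cos\alpha,\ \sin\alpha)\ne0$. So (U) holds, with $m_\oplus=z/\|z\|$. The fitted point lies in the same quadrant as $Y$, at angle $\arctan(\epsilon^{1/3}/|X|)$ to the horizontal axis. As $t\to\infty$ we have $\epsilon\to0$ and
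$$
V\to2,\qquad L\sim\epsilon^{2/3},\qquad D=2E\|z(X)\|-2\sin\alpha\le2\epsilon E|X|=O(\epsilon).
$$
Hence $1-L/V\to1$ while $R^2_\oplus\to0$.

## 5 Discussion

Under (U), a Fréchet $R$-squared sufficiently close to one certifies a good fit, and how close it must be depends only on the dimension and the kurtosis. The condition that makes this true involves the whole convex hull of the design. These results concern $R^2_\oplus$ as an effect size. They do not affect the validity of the tests of Song et al. (2026), which ask whether $D$ or its partial analogue vanishes. They do suggest reporting $1-L/V$ alongside $R^2_\oplus$, particularly for models with basis expansions.

Our constants are far from optimal, and the spaces in Theorem 2 are constructed for the purpose. We have not closed the gap between $k/\log k$ and $k$. The best dependence on dimension within a given family, such as tree spaces or Bures–Wasserstein spaces, also remains open.

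## Supplement

### S.1 Proof of Lemma 1

For $\lambda\in[0,\infty)^n$ define
$$
\mathcal L(\omega,\lambda)=M(\omega,x_0)+\sum_{i=1}^n\lambda_i\{M(\omega,x_i)-t_i\}=(1+\|\lambda\|_1)M(\omega,x_\lambda)-\lambda^\top t,
$$
where $x_\lambda=(x_0+\sum_i\lambda_ix_i)/(1+\|\lambda\|_1)\in\mathcal D$. By (U), $\mathcal L(\cdot,\lambda)$ has the unique minimizer $\omega_\lambda=m_\oplus(x_\lambda)$, which is continuous in $\lambda$. The function $\phi(\lambda)=\min_\omega\mathcal L(\omega,\lambda)$ is concave and continuous. By (3), for some $b>0$,
$$
\phi(\lambda)\le\int M(\omega,x_0)\,d\nu(\omega)-b\|\lambda\|_1. \tag{6}
$$
The set $\Lambda$ of maximizers of $\phi$ is therefore nonempty, compact and convex.

*Duality.* Take $\lambda\in\Lambda$, and let $\lambda'\ge0$ be obtained by adding $\delta$ to its $i$th coordinate. Then
$$
\phi(\lambda)\ge\phi(\lambda')=\mathcal L(\omega_{\lambda'},\lambda)+\delta\{M(\omega_{\lambda'},x_i)-t_i\}\ge\phi(\lambda)+\delta\{M(\omega_{\lambda'},x_i)-t_i\}.
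$$
Letting $\delta\downarrow0$ gives $M(\omega_\lambda,x_i)\le t_i$. If $\lambda_i>0$, letting $\delta\uparrow0$ shows that equality holds. Thus $\omega_\lambda$ is feasible and $M(\omega_\lambda,x_0)=\phi(\lambda)$.

If $\omega\ne\omega_\lambda$ satisfies the constraints with $\lambda_i>0$, then $M(\omega,x_0)\ge\mathcal L(\omega,\lambda)>\phi(\lambda)$. So $\omega^*=\omega_\lambda$ is the unique solution, and it remains so when constraints with $\lambda_i=0$ are deleted. The bound on $M(\omega^*,x_0)$ follows from (6).

*Sparsity.* The Borsuk–Ulam theorem states that every continuous map from a sphere in $\mathbb R^{k+1}$ to $\mathbb R^k$ identifies some pair of antipodal points (Matoušek, 2003). Let $\lambda$ be an extreme point of $\Lambda$, and suppose that $k+1$ of its coordinates are positive. Let $h$ range over a small sphere about the origin in those coordinates. The points $\omega_{\lambda+h}$ lie in a neighborhood of $\omega_\lambda$ in $m_\oplus(\mathcal D)$ that injects continuously into $\mathbb R^k$. Hence $\omega_{\lambda+h}=\omega_{\lambda-h}=:\omega$ for some $h\ne0$. Then
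$$
\phi(\lambda)\le\mathcal L(\omega,\lambda)=\tfrac12\{\phi(\lambda+h)+\phi(\lambda-h)\},
$$
so $\lambda\pm h\in\Lambda$. This contradicts extremality, so $\lambda$ has at most $k$ positive coordinates.

*Continuity.* The same $\nu$ works for all nearby $(x_i,t_i)$, so the maximizers of $\phi$ are locally bounded by (6). Since $\phi$ is jointly continuous in $\lambda$ and $(x_i,t_i)$, limits of maximizers are maximizers. As $\omega^*=m_\oplus(x_\lambda)$ for every maximizer $\lambda$, the solution is continuous. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

Put
$$
f_x(\omega)=M(\omega,x)-M(\omega_\oplus,x),\qquad \Psi(x)=-f_x(m_\oplus(x))\ge0,\qquad U=|m_\oplus(X)|+2V^{1/2}.
$$
Then $D=E\Psi(X)$. Since $f_X(\omega)$ is the projection of $d^2(\omega,Y)-|Y|^2$, inequality (1) gives
$$
\bigl\|f_X(\omega)-|\omega|^2\bigr\|_{L^2}\le2|\omega|V^{1/2}. \tag{7}
$$

Fix $u,T>0$ such that the event $\{\Psi(X)>u,\ U\le T\}$ has probability $\alpha>0$. Let $Q$ be the law of $X$ conditional on this event. By (7),
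$$
\|f_X(\omega)\|_{L^2(Q)}\le\sigma:=T^2+2T(V/\alpha)^{1/2}\qquad\text{whenever }|\omega|\le T. \tag{8}
$$
The first two steps show that
$$
u\le13k\sigma. \tag{9}
$$

*Step 1: a random constrained problem.* Let $n=2k$ and $\tau=u/(2n)$. Draw $x_1,\dots,x_n$ independently from $Q$, and write $m_j=m_\oplus(x_j)$. Define
$$
\bar f(x)=\int f_x(m_\oplus(x'))\,dQ(x'),\qquad \xi_i=\frac1n\sum_{j\ne i}\{f_{x_i}(m_j)-\bar f(x_i)\}.
$$
The function $\bar f$ is affine, and $\|\bar f\|_{L^2(Q)}\le\sigma$ by (8). Given $x_i$, the summands of $\xi_i$ are independent and centered, so $E\xi_i^2\le\sigma^2/n$. The event $\mathcal E=\{\max_i\xi_i\le\tau\}$ therefore satisfies
$$
P(\mathcal E^c)\le\sigma^2/\tau^2. \tag{10}
$$

Note that $\mu\in\mathcal D$, and consider the problem
$$
\text{minimize }M(\omega,\mu)\quad\text{subject to }f_{x_i}(\omega)\le\tfrac{n-1}{n}\bar f(x_i)-\tau,\quad i=1,\dots,n. \tag{11}
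$$
Let $\nu=n^{-1}\sum_j\delta_{m_j}$. Since $\Psi(x_i)>2n\tau$, on $\mathcal E$ we have
$$
\int f_{x_i}\,d\nu=-\frac{\Psi(x_i)}n+\frac{n-1}n\bar f(x_i)+\xi_i<\frac{n-1}n\bar f(x_i)-\tau .
$$
So Lemma 1 applies on $\mathcal E$ and yields a solution $\omega^*$.

By Minkowski's inequality, $M(\omega,\mu)^{1/2}=\|d(\omega,Y)\|_{L^2}$ differs from $|\omega|$ by at most $V^{1/2}$. Since $|m_j|\le T-2V^{1/2}$, Lemma 1 gives $M(\omega^*,\mu)\le(T-V^{1/2})^2$. Hence $|\omega^*|\le T$.

*Step 2: leaving one constraint out.* On $\mathcal E$, call a constraint essential if deleting it changes the solution of (11). At most $k$ constraints are essential, and $\mathcal E$ is invariant under permutations of the sample. By exchangeability,
$$
P(\mathcal E\text{ holds and constraint }n\text{ is essential})\le k/n=1/2. \tag{12}
$$

Let $\tilde\omega$ be the solution of (11) with only the first $n-1$ constraints, provided that these satisfy (3) for some measure and that the solution lies within distance $T$ of $\omega_\oplus$. Otherwise let $\tilde\omega=\omega_\oplus$. By Lemma 1, $\tilde\omega$ is a measurable function of $x_1,\dots,x_{n-1}$, and so it is independent of $x_n$.

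If $\mathcal E$ holds and constraint $n$ is not essential, then $\tilde\omega=\omega^*$, and consequently
$$
\tfrac{n-1}n\bar f(x_n)-f_{x_n}(\tilde\omega)\ge\tau .
$$
By (8) and independence, the left side has $L^2$ norm at most $2\sigma$. This inequality therefore has probability at most $4\sigma^2/\tau^2$. Together with (10) and (12), this gives $1\le1/2+5\sigma^2/\tau^2$. Hence $u=4k\tau\le4\sqrt{10}\,k\sigma$, which proves (9).

*Step 3: integration.* Take $u=26kz$ with $z\ge T^2$. Then (9) gives $z\le2T(V/\alpha)^{1/2}$, that is,
$$
P\{\Psi(X)>26kz,\ U\le T\}\le4T^2V/z^2 .
$$
Let $a=(EU^4)^{1/2}\ge4V$. For $z\ge a$, choose $T^2=(az)^{1/2}$ to obtain
$$
P\{\Psi(X)>26kz\}\le P(U^4>az)+4Va^{1/2}z^{-3/2}.
$$
Integrating over $z$ gives
$$
\frac D{26k}\le a+\frac{EU^4}a+8V\le4a .
$$
Since $a^{1/2}\le\rho+2V^{1/2}$, Theorem 1 follows.

For the corollary, Minkowski's inequality and the Cauchy–Schwarz inequality give
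$$
(\rho+2V^{1/2})^2\le\bigl\{3\|d(Y,\omega_\oplus)\|_{L^4}+\|d(Y,m_\oplus(X))\|_{L^4}\bigr\}^2\le10\kappa(V+L).
$$
Thus $D+L\le1041k\kappa(V+L)$. In a bounded space, $\rho+2V^{1/2}\le3\Delta$ gives $D+L\le937k\Delta^2$. Both claims now follow from $L=(D+L)(1-R^2_\oplus)$. ∎

### S.3 Proof of Theorem 2

Throughout, $k$ is sufficiently large. Let $r=\lceil20\log_2k\rceil$, $q=\lfloor k/r\rfloor$, $N=q^r$ and $\epsilon=4\cdot2^{-r/2}\le4k^{-10}$. Let $K\subset\mathbb R^{rq}$ be the product of $r$ probability simplices with $q$ vertices each. Note that $rq\le k$.

*Step 1: concave functions with high peaks.* For $I=(i_1,\dots,i_r)\in\{1,\dots,q\}^r$ and $\omega\in K$, put
$$
g_I(\omega)=\prod_{l=1}^r(1+q\,\omega_{l,i_l})^{1/r},\qquad b_I(\omega)=\{g_I(\omega)-4\}_+ .
$$
Each $g_I$ is a geometric mean of positive affine functions, and so is concave. Its maximum is $q+1$. Its partial derivatives of order at most three are bounded by $2q^3(q+1)\le k^4$. For every $\omega$ we have $N^{-1}\sum_Ig_I^r=2^r$. Since $b_I^2\le4^{2-r}g_I^r$, it follows that
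$$
N^{-1}\sum_Ib_I(\omega)^2\le\epsilon^2 . \tag{13}
$$

*Step 2: random signs.* For $\eta\in\{-1,1\}^N$ put $F_\eta=N^{-1/2}\sum_I\eta_Ig_I$. Let $G$ be the set of $\eta$ for which $F_\eta$ and its partial derivatives of order at most two are bounded by $2k^6$ on $K$. Then $G=-G$.

Let $\eta$ be uniform. By Hoeffding's inequality, each of these $O(k^2)$ functions exceeds $k^6$ in absolute value at a given point with probability at most $2e^{-k^4/2}$. Each is $k^5N^{1/2}$-Lipschitz for the maximum norm, and $K$ has an $N^{-1/2}$-net with $\exp\{O(k\log^2k)\}$ points. A union bound gives $P(G)\ge0.99$. For $\eta\in G$,
$$
|\epsilon F_\eta|\le1,\qquad\|\epsilon\nabla^2F_\eta\|_{\rm op}\le8k^{-3}<2/r\qquad\text{on }K. \tag{14}
$$

Write $E_G$ for the average over $G$. For $v\in\mathbb R^N$, Khintchine's inequality gives $E|v^\top\eta|\ge\|v\|/\sqrt3$. By Cauchy–Schwarz, $G^c$ contributes at most $\|v\|/10$ to this expectation. Hence $E_G|v^\top\eta|\ge\|v\|/3$. Comparing support functions shows that the convex set $\{E_G[w(\eta)\eta]:\ |w|\le3\}$ contains the unit ball of $\mathbb R^N$.

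By (13), for each $\omega$ we can therefore solve
$$
E_G[w(\omega,\eta)\eta_I]=-\frac{b_I(\omega)}{\epsilon N^{1/2}}\qquad\text{for all }I \tag{15}
$$
with $|w|\le3$. Combine such solutions by a sufficiently fine partition of unity on $K$, and remove the uniformly small error with a linear right inverse of $w\mapsto E_G[w\eta]$. This yields a solution that is continuous in $\omega$ and has $|w|\le4$. Since $G=-G$, we may replace $w$ by its odd part in $\eta$.

*Step 3: the design.* With probability $1/2$, let $X=N^{1/2}e_I$, where $I$ is uniform and $e_I$ is the corresponding coordinate vector of $\mathbb R^N$. Otherwise let $X=\epsilon\eta$, with $\eta$ uniform on $G$. The support affinely spans $\mathbb R^N$, so $\Sigma$ is invertible. Let $\mathcal D$ be the convex hull of the support.

Put $\beta(\omega)=-N^{-1/2}(g_I(\omega))_I$ and $\bar b=N^{-1}\sum_Ib_I\le\epsilon$. Define $h$ on the support by
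$$
h(\omega,N^{1/2}e_I)=-g_I(\omega)+b_I(\omega),\qquad h(\omega,\epsilon\eta)=-\epsilon F_\eta(\omega)+w(\omega,\eta)-\bar b(\omega).
$$
Then $|h|\le6$. The residual $h(\omega,X)-\beta(\omega)^\top X$ equals $b_I$ on the first part of the design and $w-\bar b$ on the second. It has mean zero because $w$ is odd. It is orthogonal to $X$ by (15) and $E_G\eta=0$. Thus $\beta(\omega)^\top X$ is the projection of $h(\omega,X)$ onto the affine functions of $X$.

*Step 4: the space.* For each design point $x$, adjoin $J$ new points $y_{x,1},\dots,y_{x,J}$ to $K$. Distinct new points are at distance $6$. For $\omega,\omega'\in K$ set
$$
d^2(\omega,y_{x,j})=15+\theta\{h(\omega,x)+\|\omega\|_2^2/r\}\in[15-6\theta,\ 15+7\theta],
$$
$$
d(\omega,\omega')=\max\Bigl\{\|\omega-\omega'\|_\infty,\ \max_y|d(\omega,y)-d(\omega',y)|\Bigr\},
$$
where $y$ ranges over the new points. We have $3\le d(\omega,y)<5$ and $d(\omega,\omega')\le2$, from which the triangle inequalities follow. The resulting space consists of $K$ with its usual topology and finitely many isolated points. It is compact, has dimension at most $k$, and has diameter $6$.

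Given $X=x$, let $Y$ be uniform on $y_{x,1},\dots,y_{x,J}$. By Step 3, for $\omega\in K$,
$$
M(\omega,x)=15+\theta\{\beta(\omega)^\top x+\|\omega\|_2^2/r\}.
$$
At every design point this function is strictly convex in $\omega$ and at most $17$, by the concavity of $g_I$ and by (14). The same then holds for every $x\in\mathcal D$. At a new point $y$ we have $M(y,x)=36+O(1/J)$, uniformly on $\mathcal D$. For large $J$, the minimizer is therefore unique and lies in $K$, and (U) holds by Remark 1.

It follows that $V,L\in[15-6\theta,15+7\theta]$, so $L/V\ge1-\theta$. Likewise $\kappa\le22/9$. Finally, $\min_\omega M(\omega,x)$ is at most $15-\theta q$ on the first part of the design and at most $15+2\theta$ on the second. Hence
$$
D\ge\theta(q/2-7)\ge c\,\theta k/\log k. \qquad\blacksquare
$$

### S.4 Proof of Proposition 1

The objective $M(\omega,X)$ is unchanged by invertible affine transformations of $X$. We may thus replace $X_2$ by its residual from linear regression on $X_1$, so that $EX_2=0$ and $\operatorname{cov}(X_1,X_2)=0$. The assumption on the law of $X$ is preserved. Write $\Gamma(\omega)=\nabla_xM(\omega,x)$, and let $\Gamma_2$ be its second block. With $M^{(0)}$ the reduced objective,
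$$
M(\omega,x)=M^{(0)}(\omega,x_1)+\Gamma_2(\omega)^\top x_2 .
$$

The function $W(x)=\inf_\omega M(\omega,x)$ is concave, and it is finite by (2). It is therefore locally Lipschitz and differentiable almost everywhere. Wherever it is differentiable and a minimizer exists, $\nabla W(x)=\Gamma(m_\oplus(x))$.

Under $H_0^P$, the gradient $\nabla W$ agrees almost everywhere on the open set with a function of $x_1$. In the sense of distributions, $\nabla(\partial_{x_2}W)=\partial_{x_2}(\nabla W)=0$ there. By connectedness, $\partial_{x_2}W=\Gamma_2(m_\oplus(x))$ equals a constant $\gamma$ almost everywhere on that set. Hence
$$
EM(m_\oplus(X),X)=EM^{(0)}(m^{(0)}_\oplus(X_1),X_1)+\gamma^\top EX_2 .
$$
The last term vanishes, so the two models have the same $D$. They have the same $L$ by $H_0^P$. ∎

### S.5 Proof of Theorem 3

At a rotation of angle $\vartheta$, the character of $T_\ell$ is $\chi_\ell=1+2\sum_{n=1}^\ell\cos n\vartheta$. Substitute $2\cos n\vartheta=\chi_n-\chi_{n-1}$ into the Fourier series $\vartheta^2=\pi^2/3+4\sum_{n\ge1}(-1)^nn^{-2}\cos n\vartheta$. This gives the $L^2$ expansion
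$$
d^2(\omega,z)=v+\sum_{\ell\ge1}(-1)^\ell a_\ell\,\chi_\ell(\omega^{-1}z),\qquad v=2+\frac{\pi^2}3,\qquad a_\ell=\frac2{\ell^2}+\frac2{(\ell+1)^2}.
$$
As a function of $z$, $\chi_\ell(\omega^{-1}z)$ is a linear combination of the entries of $T_\ell(z)$. By Schur orthogonality, the entries of $T_0(Z),T_1(Z),\dots$ are nonzero and mutually orthogonal in $L^2$. In particular, $X^{(j)}$ has an invertible covariance matrix.

Let $e$ be the identity rotation. Then $Ed^2(\omega,Y)=\{d^2(\omega,e)+v\}/2$. So $\omega_\oplus=e$ is the unique Fréchet mean, and $V=v/2$.

Projection onto the affine functions of $X^{(j)}$ acts separately on the two groups. On $\{B=0\}$ it gives $M(\omega,X^{(j)})=d^2(\omega,e)$. On $\{B=1\}$ the conditional Fréchet function is $(1-\theta)v+\theta d^2(\omega,Z)$, and its projection is
$$
M(\omega,X^{(j)})=v-\theta\sum_{\ell<2j,\ \ell\text{ odd}}a_\ell\,\chi_\ell(\omega^{-1}Z).
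$$
For $\ell\ge1$ we have $\chi_\ell\le2\ell+1$, with equality only at $e$. The unique minimizer is therefore $e$ when $B=0$ and $Z$ when $B=1$. This is the conditional Fréchet mean, and it does not depend on $j$.

Consequently $H_0^P$ holds between any two of the models, and
$$
L=\frac{(1-\theta)v}2,\qquad D=\frac v2-\frac{v-\theta S_j}2=\frac{\theta S_j}2 .
$$
This proves (5). The summands of $S_j$ are asymptotic to $8/\ell$, so $S_j\sim4\log j$. ∎

## References

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics* 27, 733–767.

Cai, L., Guo, X. and Hu, Q. (2026). MATCH: Multiplier-assisted tests for conditional hypotheses in non-Euclidean data. arXiv:2607.02295.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* 102, 25–46.

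Chornomaz, B., Moran, S. and Waknine, T. (2024). On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25, 569–590.

He, S., Chen, Y. and Chen, X. (2026). The Fréchet correlation coefficient for heterogeneous random objects. arXiv:2604.10482.

Hurewicz, W. and Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

Ma, T. and Stepanov, E. (2024). On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

Park, J. and Gaynanova, I. (2026). Fréchet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics* 47, 691–719.

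Ricceri, B. (2008). Well-posedness of constrained minimization problems via saddle-points. *Journal of Global Optimization* 40, 389–397.

Song, W., Dubey, P., Müller, H.-G. and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.
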